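# The triad census is universal for spectra

Claude

*Autonomous unpublished manuscript*

## Abstract

The triad census of a directed graph consists of sixteen numbers, which record how often each three-vertex digraph occurs as an induced subgraph. It is the sufficient statistic of the smallest weighted-formula models beyond the two-variable fragment: those with three variables and one loop-free binary relation. We show that these sixteen numbers already encode all of first-order model counting. For every relational first-order sentence $\phi$ there is a vector $p$ of sixteen integer polynomials such that, for all $m\ge1$, the number of non-isomorphic digraphs with census $p(m)$ equals the number of models of $\phi$ on $\{1,\dots,m\}$. Consequently, spectra are exactly the preimages of the set of triad censuses under polynomial curves, and deciding whether sixteen integers written in binary form a census is NEXPTIME-complete. Assuming NETIME $\neq$ ETIME, we deduce for exactly which relational signatures and numbers of variables exact inference from weighted quantifier-free formulas is polynomial in the domain size and the size of the weights.

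## 1 Introduction

Lifted inference aims to answer queries about a probabilistic relational model in time polynomial in the size of the domain. This is possible for formulas with two variables (Van den Broeck 2011; Beame et al. 2015), also in the presence of counting quantifiers or a linear order (Kuželka 2021; Tóth et al. 2026). Jaeger (2012) showed that it is impossible in general unless NETIME $=$ ETIME, even without quantifiers, function symbols and equality. His bound concerns algorithms that are also polynomial in the size of the weights. Its proof translates the spectrum of an arbitrary sentence into a knowledge base, whose signature and number of variables grow with the sentence. He left open which tractable fragments can be obtained by limiting these two resources.

Beame et al. (2015) later showed that three variables suffice for hardness, using a signature that describes a universal Turing machine. Kuusisto and Lutz (2018) classified quantifier prefixes, again with no restriction on the signature. Kopczyński and Tan (2018) reduced spectra of three-variable sentences with binary relations to those with a single relation, by moving information into the quantifier structure of the sentence.

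In each of these constructions, some part of the syntax is free to hold a program. No such part remains if one allows only three variables, one binary relation, and no quantifiers. Up to equivalence there are then finitely many formulas. On a loop-free digraph, all they can measure is the *triad census*, a standard statistic of social network analysis (Holland and Leinhardt 1976).

We show that a program can be stored in the *values* of this statistic. For every relational sentence $\phi$, the digraphs whose census is a suitable polynomial function of $m$ correspond bijectively, up to isomorphism, to the models of $\phi$ on $\{1,\dots,m\}$. This gives a characterization of spectra in which neither formulas nor machines appear. It also gives an unconditional lower bound: the set of triad censuses is not in NP.

Realizability of prescribed pattern counts has been studied in its own right. Böker et al. (2024) proved NP-hardness for a fixed finite family of patterns. Gervens et al. (2026) proved NEXPTIME-hardness when the patterns are part of the input. Likewise, the hardness results of Bannister et al. (2014) for exponential random graph models take the features as input. Schein (2026) studies exact realization of undirected three-vertex counts in the interior of their feasible region. In our result the patterns are fixed and have three vertices. This is the least possible number, since the corresponding problem for pairs is trivial.

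Section 2 introduces the models and the census, and Section 3 recalls the necessary facts on spectra. Section 4 contains the main theorem, and Section 5 its consequences for exact and approximate inference. The proofs of two propositions are given in the appendix.

## 2 Weighted Feature Models and Triad Censuses

We use the framework of Jaeger (2012). A *knowledge base* is a finite list of formulas $\phi_i$ with non-negative rational weights $w_i$. An interpretation $I$ on $\{1,\dots,n\}$ has weight $\prod_i w_i^{\#\phi_i(I)}$, where $\#\phi_i(I)$ is the number of satisfying assignments to the free variables of $\phi_i$, and $0^0=1$. Normalizing these weights, whose sum we assume to be positive, gives a distribution $P_n$.

For a finite relational signature $S$, let $\text{0-RFOL}_k(S)$ be the class of knowledge bases whose formulas are quantifier-free and have at most $k$ variables each. The subclass without equality is $\text{0-RFOL}^{\neq}_k(S)$. *Inference* means computing the probability of a ground atom, without evidence. Inference for a class is *polynomial* if, for every fixed list of formulas in the class and every fixed query, it takes time polynomial in $n$ and in the binary length $l(\mathbf w)$ of the weights.

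Digraphs are finite and have no loops. A pair of distinct vertices is *null*, *asymmetric* or *mutual* according as it carries zero, one or two arcs. An *oriented graph* is a digraph without mutual pairs. There are sixteen isomorphism types of digraphs on three vertices. The *triad census* $c(G)\in\mathbb Z^{16}$ counts the three-element vertex sets of $G$ that induce each type. Let
$$\mathcal T=\{c(G)\mid G\text{ is a digraph with at least three vertices}\}.$$

A second system of coordinates will be convenient.

- An *edge* is a non-null pair. There are two types.
- A *star* is a vertex together with an unordered pair of edges at that vertex. Seen from the centre, each edge is mutual, outgoing or incoming, so there are six types.
- A *triangle* is a set of three vertices spanning three edges. There are seven types.

The *profile* of $G$ consists of its number $n$ of vertices and these fifteen counts. The census is computed from the profile as follows.

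1. The triads with three edges are the triangles.
2. The number of triads of a type with two edges is the corresponding star count, minus the stars of that type lying in triangles.
3. The number of triads of a type with one edge is $n-2$ times the corresponding edge count, minus the occurrences of such edges in the triads already counted.
4. The remaining ones among the $\binom n3$ triads are empty.

These rules define a polynomial map $\Theta:\mathbb Z^{16}\to\mathbb Z^{16}$. It is injective on vectors with $n\ge3$, whether or not they are profiles: the sum of the entries determines $n$, and the other steps can then be undone. Hence, for such a vector $\pi$, a digraph has census $\Theta(\pi)$ iff it has profile $\pi$.

## 3 Spectra and Complexity

Let RFOL be first-order logic with equality and without function or constant symbols. For a sentence $\phi$, let $\mathrm{mod}(\phi,m)$ be its number of models on $\{1,\dots,m\}$. The *spectrum* of $\phi$ is $\{m\ge1\mid \mathrm{mod}(\phi,m)>0\}$.

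ETIME and NETIME denote deterministic and nondeterministic time $2^{O(\ell)}$ on inputs of length $\ell$, with integers written in binary. NEXPTIME is nondeterministic time $2^{\ell^{O(1)}}$. The class $\#\mathrm P_1$ consists of the $\#\mathrm P$ functions with unary input.

**Theorem 1** (Jones and Selman 1974). *A set of positive integers is the spectrum of an RFOL sentence iff it belongs to NETIME.*

**Theorem 2** (Beame et al. 2015, Theorem 3.1). *There is an RFOL sentence $\phi$ for which $m\mapsto\mathrm{mod}(\phi,m)$ is $\#\mathrm P_1$-complete.*

## 4 Universality Results

Our main result is the following.

**Theorem 3.** *From an RFOL sentence $\phi$ one can compute $p\in\mathbb Z[m]^{16}$ such that, for every $m\geq1$, there are exactly $\mathrm{mod}(\phi,m)$ isomorphism classes of digraphs with triad census $p(m)$.*

*These digraphs have $n(m)$ vertices, for a polynomial $n$. The number of labelled digraphs with census $p(m)$ is $\gamma(m)\,\mathrm{mod}(\phi,m)$, where the positive integer $\gamma(m)$ is computable in time polynomial in $m$.*

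**Corollary 4.**

1. *A set of positive integers is a spectrum iff it equals $\{m\ge1\mid p(m)\in\mathcal T\}$ for some $p\in\mathbb Z[m]^{16}$.*
2. *Membership in $\mathcal T$, for vectors written in binary, is NEXPTIME-complete under polynomial-time many-one reductions. In particular, $\mathcal T\notin\mathrm{NP}$.*
3. *It is undecidable whether a given $p\in\mathbb Z[m]^{16}$ satisfies $p(m)\in\mathcal T$ for some $m\ge1$.*

*Proof.* The entries of a census sum to $\binom n3$, so guessing a digraph shows that $\mathcal T\in\mathrm{NETIME}$. The binary length of $p(m)$ is linear in that of $m$. Thus (1) follows from Theorems 1 and 3.

By padding, NETIME contains a NEXPTIME-complete set of positive integers. By (1), evaluating a fixed vector of polynomials reduces this set to $\mathcal T$. The nondeterministic time hierarchy theorem gives NP $\ne$ NEXPTIME, which completes (2).

Part (3) follows from Theorem 3 and the undecidability of finite satisfiability (Trakhtenbrot 1950). ∎

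We prove Theorem 3 in three steps. First we express $\phi$ by triangle counts of many binary relations. We then pass to one relation on a coloured vertex set. The last step removes the colours.

### 4.1 Base Result: Many Relations

For binary relations on a set $V$, put
$$\mathrm{tri}(R,R',R'')=|\{(x,y,z)\in V^3\mid R(x,y)\wedge R'(y,z)\wedge R''(x,z)\}|.$$

A *triangle system* consists of finitely many binary relation symbols, one of which is $\mathrm{Id}$, a polynomial $v\in\mathbb Z[m]$ that is positive for $m\ge1$, and finitely many equations $\mathrm{tri}(R,R',R'')=t$ with $t\in\mathbb Z[m]$. A *solution at $m$* interprets the symbols on a set of size $v(m)$, with $\mathrm{Id}$ as the identity, so that all equations hold.

A census also reports counts that we have no wish to constrain. These must not depend on the solution. Call two symbols *linked* if they are equal, if one of them is $\mathrm{Id}$, or if they occur in a common equation. Consider the quantities
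$$|R|,\qquad |R\cap\mathrm{Id}|,\qquad \sum_{x\in V}\deg_R(x)\deg_{R'}(x)\quad(R,R'\text{ linked}),$$
where each degree may be an in-degree or an out-degree.

The system is *balanced* if each of these quantities is assigned a polynomial in $\mathbb Z[m]$ that gives its value in every solution. Quantities involving only $\mathrm{Id}$ are assigned $v$. We also require bounds for every $m\ge1$, whether or not a solution exists: the polynomials for $|R|$ have values in $[0,v^2]$, and all the others, including the right sides of the equations, have values in $[0,v^3]$.

A structure is *rigid* if it has no non-trivial automorphism.

**Proposition 5.** *From $\phi$ one can compute a balanced triangle system whose solutions at any $m\ge1$ are rigid and form exactly $\mathrm{mod}(\phi,m)$ isomorphism classes.*

### 4.2 The Coloured Case

A *frame* is an oriented graph $F$ on nodes $1,\dots,K$. An *$F$-graph* is an oriented graph whose vertices are partitioned into classes $V_1,\dots,V_K$ of size $v$, with arcs from $V_i$ to $V_j$ only if $i\to j$ in $F$. Isomorphisms of $F$-graphs preserve each class.

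Let $d_j(x)$ be the number of neighbours of $x$ in $V_j$. The *data* of an $F$-graph are:

- for each arc $i\to j$, the number $e_{ij}$ of arcs from $V_i$ to $V_j$;
- for each node $i$ and neighbours $j,h$ of $i$, possibly equal, the sum $s_{i;jh}=\sum_{x\in V_i}d_j(x)d_h(x)$;
- for each triangle $\{i,j,h\}$ of $F$, the number $t_{ijh}$ of triangles meeting these three classes.

Given prescribed values for the data, an $F$-graph is *good* if its numbers $e_{ij}$, $s_{i;jj}$ and $t_{ijh}$ are as prescribed.

**Proposition 6.** *From a balanced triangle system one can compute a frame $F$ and polynomials in $\mathbb Z[m]$ prescribing all the data, such that for every $m\ge1$:*

1. *the prescribed $e_{ij}$ lie in $[0,v^2]$, and the other prescribed values lie in $[0,v^3]$;*
2. *every good $F$-graph has all the prescribed data;*
3. *the isomorphism classes of good $F$-graphs correspond bijectively to those of solutions at $m$, with the same automorphism groups.*

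### 4.3 The Uncoloured Case

The number $K$ of colours is unbounded, and we have sixteen numbers in which to store the data. We let mutual pairs stand for equality, much as Jaeger (2012) replaces equality by an auxiliary relation. A vertex then becomes a clique, and the size of that clique can carry information.

A *weighted oriented graph* has a positive integer $\omega(x)$ at every vertex $x$. Its *blow-up* replaces $x$ by $\omega(x)$ pairwise mutual vertices, and replaces each arc by all arcs in the same direction between the two cliques. Let $d^+(x)$ and $d^-(x)$ be the total weights of the out-neighbours and in-neighbours of $x$. The eleven *moments* are
$$
\begin{aligned}
M_\alpha&=\sum_x\omega(x)^\alpha &&(\alpha=1,2,3),\\
A_{\alpha\beta}&=\sum_{x\to y}\omega(x)^\alpha\omega(y)^\beta &&((\alpha,\beta)=(1,1),(1,2),(2,1)),\\
Q_{\epsilon\delta}&=\sum_x\omega(x)d^\epsilon(x)d^\delta(x) &&((\epsilon,\delta)=(+,+),(+,-),(-,-)),
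\end{aligned}
$$
together with the sums $T_{\rm tr}$ and $T_{\rm cy}$ of $\omega(x)\omega(y)\omega(z)$ over the transitive and the cyclic triangles, respectively.

**Lemma 7.** *There is a linear map $\Lambda:\mathbb Q^{11}\to\mathbb Q^{16}$, with $6\Lambda$ integral, such that for every $\mu$ the digraphs with profile $\Lambda\mu$ are exactly the blow-ups of the weighted oriented graphs with moments $\mu$.*

*Proof.* Write $U=M_3-3M_2+2M_1$. The profile of a blow-up is given by the following table, which defines $\Lambda$.

| Pattern | Count |
|---|---|
| vertices | $M_1$ |
| mutual edges | $(M_2-M_1)/2$ |
| asymmetric edges | $A_{11}$ |
| stars (mutual, mutual) | $U/2$ |
| stars (mutual, out) | $A_{21}-A_{11}$ |
| stars (mutual, in) | $A_{12}-A_{11}$ |
| stars (out, out) | $(Q_{++}-A_{11})/2$ |
| stars (out, in) | $Q_{+-}$ |
| stars (in, in) | $(Q_{--}-A_{11})/2$ |
| triangles with three mutual pairs | $U/6$ |
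| triangles with a mutual pair pointing to the third vertex | $(A_{21}-A_{11})/2$ |
| triangles with a vertex pointing to a mutual pair | $(A_{12}-A_{11})/2$ |
| the two other triangle types with a mutual pair | $0,\ 0$ |
| transitive and cyclic triangles | $T_{\rm tr},\ T_{\rm cy}$ |

The table shows that $\Lambda$ is injective.

Suppose a digraph has its profile in the image of $\Lambda$. Its first three star counts are then 3, 2 and 2 times its first three triangle counts. A triangle of these types contains exactly 3, 2 and 2 stars of the respective type. So every such star lies in a triangle of the corresponding type.

It follows that "equal or mutual" is an equivalence relation, and that equivalent vertices have the same asymmetric out-neighbours and in-neighbours. The digraph is therefore a blow-up, and injectivity determines its moments. ∎

*Proof of Theorem 3.* Take the frame and data given by Propositions 5 and 6. Put
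$$N=12(Kv)^3,\qquad a_i=N^{4^{i-1}},\qquad b_i=N^{4^{K+i-1}}\qquad(1\le i\le K).$$
By uniqueness of base-4 expansions, distinct monomials of degree at most three in the $a_i$ are distinct powers of $N$. Likewise, distinct monomials of degree at most three in the $b_i$ are distinct powers of $b_1$. With $r=v\sum_i a_i$ we have $r\le Kva_K$, and hence
$$b_1=a_K^4\ge12r^3.\tag{1}$$

For an $F$-graph $H$, define the weighted oriented graph $H^+$ as follows. Every vertex of $V_i$ receives weight $a_i$. For each $i$ we add a *marker* $g_i$ of weight $b_i$, with arcs from $g_i$ to all of $V_i$. The moments of $H^+$ are
$$
\begin{aligned}
M_\alpha&=\sum_i b_i^\alpha+v\sum_i a_i^\alpha,\\
A_{\alpha\beta}&=v\sum_i b_i^\alpha a_i^\beta+\sum_{i\to j}e_{ij}a_i^\alpha a_j^\beta,\\
Q_{++}&=v^2\sum_i b_ia_i^2+\sum_{i\to j,\ i\to h}s_{i;jh}\,a_ia_ja_h,\\
Q_{+-}&=\sum_{i\to j}b_ie_{ij}a_ia_j+\sum_{h\to i\to j}s_{i;jh}\,a_ia_ja_h,\\
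Q_{--}&=v\sum_i b_i^2a_i+2\sum_{j\to i}b_ie_{ji}a_ia_j+\sum_{j\to i,\ h\to i}s_{i;jh}\,a_ia_ja_h.
\end{aligned}\tag{2}
$$
The moments $T_{\rm tr}$ and $T_{\rm cy}$ are the sums of $t_{ijh}a_ia_ja_h$ over the transitive and the cyclic triangles of $F$.

Substituting the prescribed data into these expressions defines $\mu\in\mathbb Z[m]^{11}$, regardless of whether a good $F$-graph exists. Set
$$p=\Theta(\Lambda\mu),\qquad n=M_1.$$
All coefficients of $\mu$ are divisible by 6. So $\Lambda\mu$ and $\binom n3$ have integer coefficients, and therefore so does $p$.

By Lemma 7, the digraphs with census $p(m)$ are the blow-ups of the weighted oriented graphs with moments $\mu(m)$. These include $H^+$ for every good $H$, by Proposition 6(2). We show that there are no others. Let $G$ be a weighted oriented graph with moments $\mu(m)$.

*Step 1: the markers.* Suppose some positive integers have sum $b+\rho$, and the sum of their squares lies in $[b^2,b^2+\rho^2]$, where $b,\rho$ are positive integers with $b\ge3\rho^2$. We claim that the largest of them, $\omega$, equals $b$.

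If $\omega\ge b+1$, the sum of squares exceeds $b^2+\rho^2$. If $\omega\le b-1$, then $b^2\le\omega(b+\rho)$ gives $\omega\ge b-\rho$. The other integers then sum to at most $2\rho$, so the sum of squares is at most $(b-1)^2+4\rho^2<b^2$. This proves the claim.

Put $\rho_i=r+b_1+\dots+b_{i-1}$. Then $b_i\ge3\rho_i^2$. For $i=1$ this follows from (1). For $i>1$ it follows inductively from $\rho_i\le2b_{i-1}$ and $b_i=b_{i-1}^4$.

Apply the claim to $M_1$ and $M_2$ with $b=b_K$ and $\rho=\rho_K$, remove the vertex found, and repeat. We obtain vertices $g_K,\dots,g_1$ of $G$ with weights $b_K,\dots,b_1$. Call the other vertices *ordinary*. Their total weight is $r$.

*Step 2: the colours.* Regard each moment of $G$ as a polynomial of degree at most three in $b_1,\dots,b_K$, treating the ordinary weights as constants. Its coefficients are non-negative integers. Setting all $b_i=1$ bounds them by $(r+K)^3\le8r^3$. The corresponding coefficients of $\mu(m)$ lie in $[0,2r^3]$, by Proposition 6(1). By (1) and uniqueness of base-$b_1$ expansions, the two sets of coefficients agree.

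In (2), $A_{12}$ has no term divisible by the square of a variable $b_j$. Hence no arc of $G$ enters a marker. Let $V_i$ be the set of out-neighbours of $g_i$. The coefficients of $b_ib_j$ and $b_i^2$ in $Q_{--}$, and of $b_i$ in $A_{12}$, give
$$V_i\cap V_j=\emptyset\ \ (i\ne j),\qquad\sum_{x\in V_i}\omega(x)=va_i,\qquad\sum_{x\in V_i}\omega(x)^2=va_i^2.$$
The sets $V_i$ have total weight $r$, so they partition the ordinary vertices. From $M_3$, the cubes of the ordinary weights sum to $v\sum_ia_i^3$. Therefore
$$\sum_i\sum_{x\in V_i}\omega(x)\,(\omega(x)-a_i)^2=v\sum_i(a_i^3-2a_i^3+a_i^3)=0.$$
Thus every vertex of $V_i$ has weight $a_i$, and $|V_i|=v$.

*Step 3: the data.* Let $H$ be the graph induced on the ordinary vertices. Its moments are the constant terms of the polynomials in Step 2. Regard them now as polynomials in $a_1,\dots,a_K$. Their coefficients lie in $[0,(Kv)^3]$, and those of the prescribed constant terms lie in $[0,6v^3]$. Both bounds are less than $N$, so again the coefficients agree.

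The coefficient of $a_ia_j^2$ in $A_{12}$ counts the arcs from $V_i$ to $V_j$, also when $i=j$. Hence $H$ is an $F$-graph with the prescribed $e_{ij}$. Since no class contains an arc, $s_{i;jj}$ is the coefficient of $a_ia_j^2$ in $Q_{++}$ if $i\to j$, and in $Q_{--}$ if $j\to i$. Finally, $t_{ijh}$ is the coefficient of $a_ia_ja_h$ in $T_{\rm tr}+T_{\rm cy}$. So $H$ is good and $G=H^+$.

*Step 4: counting.* An isomorphism between blow-ups induces a weight-preserving isomorphism between the underlying oriented graphs. The weights identify the classes and the markers. By Propositions 5 and 6, the digraphs with census $p(m)$ therefore form $\mathrm{mod}(\phi,m)$ isomorphism classes.

Good $F$-graphs are rigid, so the automorphisms of each such digraph are exactly the permutations within its cliques. Each isomorphism class thus has
$$\gamma(m)=n!\Big/\prod_i(a_i!)^v\,b_i!$$
labelled members. ∎

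## 5 Exact and Approximate Inference

For exact inference, we can now settle the question of variables and signatures.

**Theorem 8.** *Let $S$ be a finite relational signature and $k\ge1$.*

1. *If $k\le2$, or if all symbols of $S$ have arity at most one, then inference for $\text{0-RFOL}_k(S)$ is polynomial in $n$ and $l(\mathbf w)$.*
2. *Otherwise, inference is not polynomial in $n$ and $l(\mathbf w)$ even for $\text{0-RFOL}^{\neq}_k(S)$, unless $\#\mathrm P_1\subseteq\mathrm{FP}$ and NETIME $=$ ETIME.*

*Proof.* Part (1) is known, and we recall the reason. For two variables, the normalizing constant is computable in polynomial time, also with the weights as input (Beame et al. 2015). For a monadic signature, one sums over the truth values of the nullary symbols and the numbers of elements of each unary type.

By symmetry, the probability of an atom with at most two distinct arguments is determined by the expected number of true atoms of the same shape. This expectation is found by adding a formula that counts these atoms, and interpolating in its weight. An atom with three distinct arguments occurs in no ground instance of a two-variable formula, and has probability $1/2$.

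For (2) it suffices to treat one binary symbol $R$. A symbol of higher arity can be used in the form $R(x,y,\dots,y)$, and unused ground atoms do not affect the query. Begin with
$$R(x,x)\wedge\neg R(y,y)\ :\ 0,\qquad\qquad\neg R(x,x)\wedge R(x,y)\ :\ 0.\tag{3}$$
Only the empty relation and the reflexive relations retain positive weight. We identify the latter with digraphs by ignoring the loops.

For $j=1,\dots,16$, let $\theta_j(x,y,z)$ be the equality-free formula stating that $R(x,x)$ holds and that the six atoms $R(x,y),\dots,R(z,y)$ form a copy of the $j$th triad. In a reflexive interpretation with census $c$, inclusion–exclusion gives
$$6c_j=\#\theta_j(x,y,z)-\#\theta_j(x,x,z)-\#\theta_j(x,y,x)-\#\theta_j(x,y,y)+2\,\#\theta_j(x,x,x).\tag{4}$$
Add these five formulas with the weights $u_j,u_j^{-1},u_j^{-1},u_j^{-1},u_j^2$. The empty relation then has weight 1, and
$$P_n(R(1,1))=\frac Z{1+Z},\qquad Z=\sum_c\nu(c)\prod_ju_j^{6c_j},$$
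where $\nu(c)$ counts the digraphs on $\{1,\dots,n\}$ with census $c$.

Choose $u_j=2^{n^{3j-1}}$, so that $l(\mathbf w)$ is polynomial in $n$. We have $c_j<n^3$ and $\nu(c)<2^{n^2}$. Hence $\nu(c)$ is the digit of $Z$ in position $\sum_jc_jn^{3(j-1)}$, in base $2^{6n^2}$.

Polynomial inference would thus compute $\nu(p(m))$, and hence $\mathrm{mod}(\phi,m)$, in time polynomial in $m$, for every $\phi$. Theorems 1 and 2 give the two collapses. ∎

With six variables, Jaeger's lower bound for approximate inference also holds over a single relation.

**Theorem 9.** *Let $R$ be binary. If NETIME $\ne$ ETIME, no algorithm polynomial in $n$ and $l(\mathbf w)$ performs inference for $\text{0-RFOL}^{\neq}_6(\{R\})$ with additive error at most $0.2$.*

*Proof.* A product of two formula counts is the count of their conjunction in disjoint variables. By (4), $36c_j^2$ is therefore a fixed integer combination of counts of equality-free formulas with at most six variables.

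Take these formulas, those in (3) and (4), and the formula $R(x,x)$. The last has count $n$ in every reflexive interpretation, and supplies a constant term. Given $\phi$ and $m$, put $n=n(m)$. Expanding the square, we can choose weights of length polynomial in $m$ so that a reflexive interpretation with census $c$ has weight
$$2^{-36n^2\|c-p(m)\|^2}.$$
The empty relation has weight 1. It serves as a reference interpretation, as in Jaeger's proofs.

If $m$ is in the spectrum of $\phi$, some reflexive interpretation has weight 1, so $P_n(R(1,1))\ge1/2$. Otherwise $P_n(R(1,1))\le2^{n^2-36n^2}<0.1$. An approximation algorithm would thus decide every spectrum in time polynomial in $m$, and Theorem 1 would give NETIME $=$ ETIME. ∎

## 6 Conclusion

The set of triad censuses is a single subset of $\mathbb Z^{16}$ from which every spectrum can be read off along a polynomial curve, with model counts preserved. Unless NETIME $=$ ETIME, limits on the signature and on the number of variables therefore give no fragments with polynomial exact inference beyond the monadic and two-variable ones. As in Jaeger's quantifier-free results, the weights are part of the input in these lower bounds.

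The construction uses all three kinds of pairs in a digraph. It leaves open whether one can efficiently recognize the numbers of vertices, edges, two-stars and triangles of undirected graphs. It also leaves open whether three variables suffice in Theorem 9.

## Appendix A: Proofs

### Proof of Proposition 5

*A universal sentence.* Introduce constants $0,1$, and a function symbol $\chi_R$ for each relation symbol $R$ of $\phi$ and for a new binary symbol $<$. Let $\phi'$ state the following.

- We have $0\ne1$.
- Each $\chi_R$ has values in $\{0,1\}$, and has value $0$ whenever one of its arguments is $0$ or $1$.
- On the remaining elements, the relations defined by $\chi_R=1$ satisfy $\phi$, and $<$ is a strict linear order.

Put $d=m+2$. The models of $\phi'$ of size $d$ are rigid and form $\mathrm{mod}(\phi,m)$ isomorphism classes. Placing $0$ and $1$ first gives a quantifier-free formula $\le$ that linearly orders each of them.

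Write universal quantifiers in terms of existential ones, and eliminate the latter from the inside out. Replace $\exists y\,\alpha(\bar x,y)$ by $\alpha(\bar x,f(\bar x))$, with $f$ new, and add the universal closures of
$$\alpha(\bar x,y)\to\big(\alpha(\bar x,f(\bar x))\wedge f(\bar x)\le y\big),\qquad\neg\alpha(\bar x,f(\bar x))\to f(\bar x)=0.$$
The first axiom makes the replacement an equivalence, so the resulting sentence implies $\phi'$. The axioms then force $f$ to select the least witness, or $0$ if there is none. Every finite model of $\phi'$ thus has exactly one expansion to a model of the resulting sentence.

Write this sentence as $\forall x_1\dots x_k\,\psi$, where $\psi$ is a Boolean combination of equations between terms. By adding trivial equations, assume that each function symbol $f$ of arity $q$ occurs in the term $f(x_1,\dots,x_q)$.

*Selections.* We use the standard encoding of assignments as conflict-free sets of local assignments (cf. Feige et al. 1996). Take one coordinate for each variable $x_i$. For each occurrence $o$ of a function symbol or constant in $\psi$, take a tuple $\bar u_o$ of new argument coordinates and a new value coordinate $y_o$. Let $L$ be the total number of coordinates. For a set $D$ of size $d$, put
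$$V=D^L,\qquad v=d^L,\qquad\kappa=d^k.$$

Let $X\subseteq V$ consist of the tuples satisfying two conditions: each argument coordinate equals the coordinate of the corresponding argument term, and $\psi$ holds when terms are replaced by their coordinates. Membership in $X$ depends only on the equalities between coordinates.

For occurrences $o,o'$ of the same $q$-ary symbol, possibly $o=o'$, define the conflict relation
$$C_{oo'}=\{(\xi,\eta)\in V^2\mid\xi[\bar u_o]=\eta[\bar u_{o'}],\ \xi[y_o]\ne\eta[y_{o'}]\}.$$
All its in-degrees and out-degrees equal $(d-1)d^{L-q-1}$. A *selection* is a set $Y\subseteq X$ of size $\kappa$ such that $Y^2$ meets no conflict relation.

A model of $\forall\bar x\,\psi$ on $D$ gives a selection, by evaluating all terms at each $\bar x\in D^k$. Conversely, a selection defines a partial function for each symbol, because it has no conflicts. By induction on terms, each of its tuples is determined by its $\bar x$-coordinates. As there are $\kappa$ tuples, every value of $\bar x$ occurs. The functions are therefore total and satisfy $\forall\bar x\,\psi$. This is a bijection between models and selections, and it commutes with permutations of $D$.

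*The equations.* Let $E_{ij}=\{(\xi,\eta)\mid\xi_i=\eta_j\}$ for $1\le i,j\le L$. Let $\mathcal B$ contain one symbol for each Boolean function of the $E_{ij}$. Each has a *standard* interpretation on $D^L$. Among these symbols are $\mathrm{Id}=\bigwedge_iE_{ii}$, the full relation $\mathbf 1$, the conflict relations, and $\Xi=\{(\xi,\xi)\mid\xi\in X\}$. Add one further symbol $\Sigma$.

For all $R,R',R''\in\mathcal B$, require $\mathrm{tri}(R,R',R'')$ to have its standard value. This value is a polynomial in $\mathbb Z[m]$, because an equality pattern with $j$ blocks is realized by $d(d-1)\cdots(d-j+1)$ tuples. Require also
$$\mathrm{tri}(\mathrm{Id},\Sigma,\Sigma)=\mathrm{tri}(\Xi,\Sigma,\Sigma)=\kappa v,\qquad\mathrm{tri}(\Sigma,\mathbf 1,\Sigma)=\kappa v^2,\qquad\mathrm{tri}(C_{oo'},\Sigma,\Sigma)=0.\tag{5}$$

*The solutions.* Consider a solution on any set $V'$ of size $v$. Since $\mathrm{tri}(R,\mathrm{Id},R')=|R\cap R'|$, all pairwise intersections within $\mathcal B$ have standard size. The atoms of the Boolean algebra $\mathcal B$ therefore partition $V'\times V'$, and each member of $\mathcal B$ is the union of its atoms. In other words, the interpretation respects Boolean operations.

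On $V'\times\{1,\dots,L\}$, put $(\xi,i)\sim(\eta,j)$ iff $E_{ij}(\xi,\eta)$. This is an equivalence relation, because
$$\mathrm{Id}\subseteq E_{ii},\qquad\mathrm{tri}(E_{ij},E_{ji},\mathrm{Id})=|E_{ij}|,\qquad\mathrm{tri}(E_{ij},E_{jh},\neg E_{ih})=0.$$
Let $D'$ be its set of classes. The map $\xi\mapsto([\xi,1],\dots,[\xi,L])$ from $V'$ to $(D')^L$ is injective, since $\bigwedge_iE_{ii}=\mathrm{Id}$.

The relation $\bigwedge_jE_{ij}$ has $v$ pairs. By injectivity it relates each $\xi$ to at most one $\eta$, and so to exactly one. Hence every class $[\xi,i]$ is the common value of all coordinates of some $\eta$. There are exactly $d$ elements with all coordinates equal, since $|\bigwedge_{i,j}E_{ij}|=d$. Thus $|D'|\le d$. The injection is therefore a bijection, and it identifies the interpretation of $\mathcal B$ with the standard one. The same construction shows that every automorphism of the standard interpretation comes from a permutation of $D$.

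By (5), the out-degrees of $\Sigma$ have sum $\kappa v$ and sum of squares $\kappa v^2$. They are at most $v$, so each is $0$ or $v$. Hence $\Sigma=Y\times V$ with $|Y|=\kappa$. The other equations in (5) say exactly that $Y\subseteq X$ and that $Y$ has no conflicts. Conversely, every selection gives a solution. The solutions therefore have the same isomorphism classes and automorphisms as the models of $\forall\bar x\,\psi$ of size $d$.

*Balance.* Assign to each quantity involving only $\mathcal B$ its standard value. This is again an integer polynomial, and it satisfies the required bounds.

In a solution, $|\Sigma|=\kappa v$ and $|\Sigma\cap\mathrm{Id}|=\kappa$. The relation $\Sigma$ has constant in-degree $\kappa$. Its out-degree is $v$ on $Y$ and $0$ elsewhere. It is linked only to itself, to $\Xi$, and to relations with a constant in-degree and out-degree $\delta\le v$, polynomial in $m$. The degree sums are:

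- with itself, $\kappa v^2$ or $\kappa^2v$;
- with $\Xi$, either $\kappa v$ (as $Y\subseteq X$) or $\kappa|X|$;
- with a relation of constant degree $\delta$, always $\kappa v\delta$.

These are integer polynomials in $m$. Since $\kappa,|X|\le v$, they and the right sides of (5) satisfy the required bounds for all $m\ge1$. ∎

### Proof of Proposition 6

We construct $F$ with its arcs labelled by the symbols of the system. To *tie* an arc $a\to b$ to a disjoint arc $a'\to b'$ with the same label $R$ means to add $a\to a'$ and $b\to b'$ with label $\mathrm{Id}$, and $a\to b'$ with label $R$.

1. For each symbol $R\ne\mathrm{Id}$, create a *master arc* labelled $R$ on two new nodes.
2. For each equation $\mathrm{tri}(R,R',R'')=t$, create new nodes $a,b,c$ with arcs $a\to b$, $b\to c$, $a\to c$ labelled $R,R',R''$.
3. For each arc from step 2 with a label $R\neq\mathrm{Id}$, create an arc labelled $R$ on two new nodes. Tie it to that arc and to the master arc of $R$.
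4. Add a *root*, with an arc labelled $\mathrm{Id}$ to every other node.

No pair of nodes receives two arcs, and the labels of arcs with a common node are linked. The triangles of $F$ are those from step 2, those through the root, and the two triangles $\{a,b,b'\}$ and $\{a,a',b'\}$ of each tie.

Prescribe $e_{ij}$ and $s_{i;jh}$ as the polynomials that the balanced system assigns to the corresponding sizes and degree sums. Prescribe the triangle counts as follows:

- for a triangle from step 2, the right side of its equation;
- for the root together with an arc labelled $R$, the polynomial for $|R\cap\mathrm{Id}|$;
- for a triangle in a tie with label $R$, the polynomial for $|R|$.

This gives (1).

The *expansion* of a solution on $V$ is the $F$-graph whose classes are copies of $V$, and in which each arc of $F$ carries the relation named by its label. It has all the prescribed data.

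Conversely, let $H$ be good. For an arc $i\to j$ labelled $\mathrm{Id}$ we have $e_{ij}=s_{i;jj}=s_{j;ii}=v$. Hence $\sum_{x\in V_i}(d_j(x)-1)^2=0$, and likewise on $V_j$, so the arc carries a perfect matching. Use the matchings at the root to identify all classes with the root class $V$.

Every other arc of $F$ now carries a binary relation on $V$. If its label is $\mathrm{Id}$, the $v$ triangles through the root force this relation to be the identity. Each triangle of a tie then counts the intersection of two relations with the same label. This count equals the size of both relations, so they coincide.

All arcs with the same label thus carry the same relation. The triangles from step 2 say that these relations solve the system. Hence $H$ is an expansion, which proves (2).

An isomorphism between expansions is determined by its restriction to the root class, and these restrictions are exactly the isomorphisms between the solutions. This proves (3). ∎

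## References

Bannister, M. J., Devanny, W. E., and Eppstein, D. 2014. ERGMs are hard. arXiv:1412.1787.

Beame, P., Van den Broeck, G., Gribkoff, E., and Suciu, D. 2015. Symmetric weighted first-order model counting. In *Proc. PODS*. arXiv:1412.1505.

Böker, J., Härtel, L., Runde, N., Seppelt, T., and Standke, C. 2024. The complexity of homomorphism reconstructibility. In *Proc. STACS*.

Feige, U., Goldwasser, S., Lovász, L., Safra, S., and Szegedy, M. 1996. Interactive proofs and the hardness of approximating cliques. *Journal of the ACM 43*.

Gervens, T., Grohe, M., Härtel, L., and da Silva Fonseca, P. 2026. The complexity of homomorphism reconstruction revisited. arXiv:2602.12780.

Holland, P. W. and Leinhardt, S. 1976. Local structure in social networks. *Sociological Methodology 7*.

Jaeger, M. 2012. Lower complexity bounds for lifted inference. arXiv:1204.3255.

Jones, N. D. and Selman, A. L. 1974. Turing machines and the spectra of first-order formulas. *Journal of Symbolic Logic 39*.

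Kopczyński, E. and Tan, T. 2018. A note on first-order spectra with binary relations. *Logical Methods in Computer Science 14*.

Kuusisto, A. and Lutz, C. 2018. Weighted model counting beyond two-variable logic. In *Proc. LICS*.

Kuželka, O. 2021. Weighted first-order model counting in the two-variable fragment with counting quantifiers. *Journal of Artificial Intelligence Research 70*.

Schein, H. 2026. Exact realization of edge and induced three-vertex subgraph counts. arXiv:2610.30166.

Tóth, J., Kuang, Q., Zou, K., Kůla, V., Wang, Y., Wang, Y., and Kuželka, O. 2026. Weighted first-order model counting over ordered domains. arXiv:2608.10877.

Trakhtenbrot, B. A. 1950. The impossibility of an algorithm for the decision problem in finite classes. *Doklady Akademii Nauk SSSR 70*.

Van den Broeck, G. 2011. On the completeness of first-order knowledge compilation for lifted probabilistic inference. In *Proc. NIPS*.
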